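# Distributed Primal-Dual Composite Optimization under Markovian Activations, Random Delays and Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents linked by a graph wish to minimize the sum of their private composite convex costs. The DAPD algorithm of Bianchi, Hachem and Iutzeler does so when the active sets are i.i.d. and messages arrive at once. We prove that, with the same updates and stepsizes, it converges almost surely when the active agent follows any irreducible Markov chain and messages suffer i.i.d. delays and losses of arbitrary law. Averaged iterates converge at rate $O(1/k)$, and convergence is linear on piecewise linear-quadratic problems. For chains of order two, and for chains on pairs of agents, we show that DAPD can diverge for every admissible choice of stepsizes.**

***Index Terms*—Distributed optimization, Primal-Dual algorithm, Markov chains, Communication delays.**

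## I. Introduction

A group of $N\ge2$ agents cooperates to solve

$$\inf_{x\in\mathcal X}\ \sum_{n=1}^N F_n(x),\qquad F_n=f_n+g_n, \tag{1}$$

over a Euclidean space $\mathcal X$. Only agent $n$ knows $f_n$ and $g_n$.

**Assumption 1.** All $f_n,g_n$ are proper, lower semicontinuous and convex. Each $f_n$ is differentiable on $\mathcal X$ with an $L$-Lipschitz gradient.

In the Distributed Asynchronous Primal Dual algorithm (DAPD) of [1], an active agent takes one proximal gradient step and sends a message to each neighbor. Theorem 3 of [1] gives almost sure convergence for i.i.d. active sets and stepsizes satisfying $\tau^{-1}-\rho^{-1}>L/2$. In [2, Th. 5] the stepsize condition is relaxed to

$$\tau^{-1}-\rho^{-1}>\frac{L}{2d_{\min}}, \tag{2}$$

where $d_{\min}$ is the smallest degree of the graph.

For independent activations the theory is well developed. It includes general block-coordinate schemes [3], linear and $O(1/k)$ rates [4], [5], and packet losses [6]. Delays are treated in [7], [8], with a relaxation parameter that shrinks as the delays grow.

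For dependent activations less is known. Cyclic updates of a general nonexpansive operator are analyzed in [9] with vanishing steps, or with small steps under a strong monotonicity property. A cyclic order is also covered in [10], for a method with exact local minimizations. Projective splitting [11] allows deterministic schedules with bounded gaps and delays, but has a global coordination step. The Markov-driven methods of [12]–[14] rely on smoothness or strong convexity of the local costs.

Our main result, Theorem 2, keeps DAPD and condition (2) unchanged. It covers a class of activation processes containing all i.i.d. sequences allowed in [1] and all irreducible Markov chains on the agents, including periodic and non-reversible ones. Messages may be lost or randomly delayed, with no moment condition, and the agents need not know any of these laws. To our knowledge, this is the first such result for merely convex problems with private nonsmooth terms. Theorem 3 shows that the two most immediate enlargements of the class are impossible.

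The proof has two steps. First, an agent never emits more energy than it has read or stored. This is the wave-variable idea of [15], used for continuous-time distributed optimization with constant delays in [16]. Second, a message from $n$ to $m$ is read on average $p_m/p_n$ times whatever the past, where $p_n$ is the activation frequency of $n$. This is a form of the classical cycle formula for Markov chains [17].

Section II sets up the network and Section III proves the energy inequality. Section IV derives a general convergence criterion, which Section V applies to Markovian activations. Section VI gives the counterexamples.

## II. Distributed Optimization problem

The agents are the vertices of an undirected graph $G=(V,E)$. We write $m\sim n$ for adjacency and $d_n$ for the degree of $n$. A *link* is an ordered pair $(n,m)$ with $n\sim m$. We keep the hypotheses of [1].

**Assumption 2.** $G$ is a connected graph without loops.

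**Assumption 3.** Problem (1) has a minimizer, and $\bigcap_n\operatorname{ri}\operatorname{dom}g_n\ne\emptyset$.

Assumptions 1–3 and condition (2), with $\tau,\rho>0$, are in force throughout. We denote the optimal value by $F^\star$ and set $\kappa=\rho/\tau-1$, so that (2) reads $2\kappa d_{\min}>\rho L$. The letter $C$ denotes deterministic constants independent of time.

## III. DAPD as an exchange of messages

### A. The local update

Replace the dual variables of [1] by the *messages* $w_{nm}=x_n+\rho\lambda_{\{n,m\}}(n)$. Similar variables are used for the ADMM in [6]. The state of agent $n$ is $\zeta_n=(x_n,(w_{nm})_{m\sim n})$. When active, it reads a value $v_m$ from each neighbor and computes

$$x_n^+=\operatorname{prox}_{\tau g_n/d_n}\Big(\big(1-\tfrac\tau\rho\big)x_n-\tfrac{\tau}{d_n}\nabla f_n(x_n)+\tfrac{\tau}{\rho d_n}\sum_{m\sim n}v_m\Big), \tag{3a}$$

$$w_{nm}^+=x_n^++\tfrac12(w_{nm}-v_m). \tag{3b}$$

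With $v_m=w_{mn}$ this is the DAPD update. (The sign of $\lambda_{\{n,m\}}(m)$ in the primal step is misprinted in [1]; we follow [2].) Equation (3a) means that, for some $s\in\partial g_n(x_n^+)$,

$$\kappa d_n(x_n-x_n^+)+\sum_{m\sim n}(v_m-x_n^+)=\rho\big(\nabla f_n(x_n)+s\big). \tag{4}$$

Let $\mathsf T$ be the Lipschitz map that applies (3) at all agents with $v_m=w_{mn}$, and let $Z$ be its set of fixed points.

**Lemma 1.** *$Z$ is nonempty. A point $\zeta^\star$ lies in $Z$ if and only if all its primal components equal some $x^\star$ and, for all links and agents,*

$$w^\star_{nm}+w^\star_{mn}=2x^\star,\qquad s_n^\star:=\rho^{-1}\sum_{m\sim n}(w_{mn}^\star-x^\star)\in\partial F_n(x^\star).$$

*In that case $\sum_ns_n^\star=0$ and $x^\star$ solves (1).*

*Proof:* At a fixed point, (3b) reads $2x_n=w_{nm}+w_{mn}$. Connectedness and (4) give the characterization. The terms $w^\star_{mn}-x^\star$ are antisymmetric in $(n,m)$, so $\sum_n s_n^\star=0$ and $x^\star$ is optimal.

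For existence, take a minimizer $x^\star$. By Assumption 3 and the subdifferential sum rule, there are $s_n\in\partial F_n(x^\star)$ with zero sum. As $G$ is connected, the Laplace equation $\sum_{m\sim n}(u_n-u_m)=\rho s_n$ has a solution. Set $w_{mn}^\star=x^\star+u_n-u_m$. ∎

### B. An energy inequality

Given $\zeta^\star\in Z$, write $\tilde x_n=x_n-x^\star$, $\tilde w_{nm}=w_{nm}-w^\star_{nm}$ and $\tilde v_m=v_m-w^\star_{mn}$. Define

$$S_n=2\kappa d_n\|\tilde x_n\|^2+\sum_{m\sim n}\|\tilde w_{nm}\|^2,\qquad B_n(x)=F_n(x)-F_n(x^\star)-\langle s_n^\star,x-x^\star\rangle\ge0 .$$

**Lemma 2.** *There is $c>0$, depending only on $\tau,\rho,L,d_{\min}$, such that for arbitrary inputs $(v_m)$,*

$$S_n^++\sum_{m\sim n}\|\tilde w_{nm}^+\|^2+c\big(\|\zeta_n^+-\zeta_n\|^2+B_n(x_n^+)\big)\le S_n+\sum_{m\sim n}\|\tilde v_m\|^2 .$$

*Proof:* By (3b) and Lemma 1, $2\tilde w_{nm}^+-\tilde w_{nm}=2\tilde x_n^+-\tilde v_m$. Taking squared norms,

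$$2\|\tilde w_{nm}^+\|^2-\|\tilde w_{nm}\|^2+2\|w_{nm}^+-w_{nm}\|^2=\|\tilde v_m\|^2-4\langle\tilde x_n^+,\tilde v_m-\tilde x_n^+\rangle. \tag{5}$$

Put $A=\langle\tilde x_n^+,\nabla f_n(x_n)+s-s_n^\star\rangle$. From (4),

$$4\sum_{m\sim n}\langle\tilde x_n^+,\tilde v_m-\tilde x_n^+\rangle=2\kappa d_n\big(\|\tilde x_n^+\|^2-\|\tilde x_n\|^2+\|x_n^+-x_n\|^2\big)+4\rho A. \tag{6}$$

Monotonicity of $\partial g_n$ and cocoercivity of $\nabla f_n$ give $A\ge-\frac L4\|x_n^+-x_n\|^2$. Convexity and the descent lemma give $A\ge B_n(x_n^+)-\frac L2\|x_n^+-x_n\|^2$.

Choose $\theta\in(0,1]$ with $c_0:=2\kappa d_{\min}-(1+\theta)\rho L>0$. A convex combination of the two bounds yields

$$4A\ge4\theta B_n(x_n^+)-(1+\theta)L\|x_n^+-x_n\|^2 .$$

Sum (5) over $m$, insert (6), and take $c=\min\{2,c_0,4\rho\theta\}$. ∎

## IV. Dependent activations

Let $(\mathcal F_k)_{k\ge0}$ be a filtration with $\mathcal F_0$ trivial. A *schedule* specifies, for each $k\geq1$, an active set $\mathcal V^k\subset V$ and, for each link, a stamp

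$$\sigma_{nm}^k\in\{0\}\cup\{1\le j<k:\ n\in\mathcal V^j\}.$$

These are $\mathcal F_k$-measurable, and the stamps are nondecreasing in $k$. The stamp $\sigma^k_{nm}$ is the emission time of the message from $n$ that $m$ holds at time $k$.

**DAPD with a general schedule**

Initialization: any deterministic $\zeta^0$, with $w_{nm}^0$ known to $m$. For $k=1,2,\dots$:

- Each $n\in\mathcal V^k$ obtains $\zeta_n^k$ from $\zeta_n^{k-1}$ by (3), with $v_m=w_{mn}^{\sigma_{mn}^k}$, and sends $w_{nm}^k$ to each $m\sim n$.
- Each $n\notin\mathcal V^k$ keeps $\zeta_n^k=\zeta_n^{k-1}$.

The number of times the message stamped $j$ is read is

$$R_{nm}^j=\#\{k:\ m\in\mathcal V^k,\ \sigma_{nm}^k=j\}.$$

Let $T_k$ be the first time by which every agent has made an update in which all the stamps it reads exceed $k$. This is a stopping time, nondecreasing in $k$.

**Assumption 4.** There are constants $p_n\in(0,1]$ and $M<\infty$ such that

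i) $\mathbb E[R_{nm}^j\mid\mathcal F_j]\le p_m/p_n$ for every link and every $j\ge1$;

ii) $\mathbb E[T_k-k\mid\mathcal F_k]\le M$ for every $k\ge0$.

We weight each past message by the number of reads it can still expect. For $0\le j\le k$, set

$$\Gamma_{nm}^{j,k}=p_m^{-1}\,\mathbb E\big[\#\{l>k:\ m\in\mathcal V^l,\ \sigma_{nm}^l=j\}\mid\mathcal F_k\big],$$

$$\Phi_k(\zeta^\star)=\sum_n\frac{S_n^k}{p_n}+\sum_{(n,m)}\sum_{j=0}^k\Gamma_{nm}^{j,k}\|\tilde w_{nm}^j\|^2 .$$

No stamp $j\le k$ is read after time $T_k$. Hence, almost surely,

$$\sum_{j\le k}\Gamma_{nm}^{j,k}\le \frac M{p_m},\qquad \Gamma_{nm}^{j,l}=0\ \text{ on }\{T_k\le l\}\text{ for }j\le k. \tag{7}$$

Each $\zeta^k$ takes finitely many values, so $\Phi_k$ is integrable.

**Lemma 3.** *Under Assumption 4, $\mathbb E[\Phi_k+c\,\mathcal D_k\mid\mathcal F_{k-1}]\le\Phi_{k-1}$, where*

$$\mathcal D_k=\sum_{n\in\mathcal V^k}p_n^{-1}\big(\|\zeta_n^k-\zeta_n^{k-1}\|^2+B_n(x_n^k)\big).$$

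*In particular,*

$$\sup_k\mathbb E\,\Phi_k\le\Phi_0,\qquad\sum_{k\ge1}\mathbb E\,\mathcal D_k\le\Phi_0/c. \tag{8}$$

*Proof:* Let $I_{nm}^{j,k}=p_m^{-1}\mathbf 1\{m\in\mathcal V^k,\sigma_{nm}^k=j\}$. Assumption 4-i) gives $\Gamma_{nm}^{k,k}\le p_n^{-1}\mathbf 1\{n\in\mathcal V^k\}$. Divide the inequality of Lemma 2 by $p_n$ and sum over the active agents. Adding the terms of the inactive agents and of the older messages, we get

$$\Phi_k+c\,\mathcal D_k\le\sum_n\frac{S_n^{k-1}}{p_n}+\sum_{(n,m)}\sum_{j<k}\big(\Gamma_{nm}^{j,k}+I_{nm}^{j,k}\big)\|\tilde w_{nm}^j\|^2 .$$

For $j<k$, the vector $w^j_{nm}$ is $\mathcal F_{k-1}$-measurable and $\mathbb E[\Gamma_{nm}^{j,k}+I_{nm}^{j,k}\mid\mathcal F_{k-1}]=\Gamma_{nm}^{j,k-1}$. The claim follows. ∎

**Theorem 1.** *Under Assumption 4, $\zeta^k$ converges almost surely to a random point $\zeta^\infty\in Z$. If all $f_n,g_n$ are piecewise linear-quadratic, there is a deterministic $q\in(0,1)$ such that $\|\zeta^k-\zeta^\infty\|=O(q^k)$ almost surely.*

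*Proof: Step 1 (the energies converge).* We use the separability argument of [2], [3]. For each $\zeta^\star\in Z$, the nonnegative supermartingale $\Phi_k(\zeta^\star)$ converges almost surely. By (7) and Minkowski's inequality, the maps $\zeta^\star\mapsto\Phi_k(\zeta^\star)^{1/2}$ are Lipschitz uniformly in $k$. Using a countable dense subset of $Z$, we obtain an almost sure event on which $\Phi_k(\zeta^\star)$ converges for all $\zeta^\star\in Z$. Since

$$\|\zeta^k-\zeta^\star\|^2\le C\,\Phi_k(\zeta^\star), \tag{9}$$

the iterates are bounded. By (8), $\zeta^k-\zeta^{k-1}\to0$ almost surely.

*Step 2 (two estimates on a window).* Put $\varepsilon_{k,l}=\sum_{k<j\le l}\|\zeta^j-\zeta^{j-1}\|$. On $\{T_k\le l\}$, every agent has made an update whose inputs and output are components of $\zeta^k,\dots,\zeta^l$. These iterates all lie within $\varepsilon_{k,l}$ of $\zeta^l$. The Lipschitz continuity of (3), together with (7), gives on this event

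$$\|\zeta^l-\mathsf T\zeta^l\|\le C\varepsilon_{k,l},\qquad\Phi_l(\zeta^\star)\le C\big(\|\zeta^l-\zeta^\star\|+\varepsilon_{k,l}\big)^2\quad\forall\zeta^\star\in Z. \tag{10}$$

*Step 3 (convergence).* By Fatou's lemma, $\liminf_k(T_k-k)<\infty$ almost surely. Fix such a sample path. Choose $k_i\to\infty$ such that, with $l_i=T_{k_i}$, the differences $l_i-k_i$ are bounded and $\zeta^{l_i}$ converges to some $\zeta^\infty$.

Then $\varepsilon_{k_i,l_i}\to0$, so (10) gives $\zeta^\infty\in Z$ and $\Phi_{l_i}(\zeta^\infty)\to0$. By Step 1 the whole sequence $\Phi_k(\zeta^\infty)$ tends to zero, and (9) gives $\zeta^k\to\zeta^\infty$.

*Step 4 (linear rate).* In the piecewise linear-quadratic case, the gradients and proximity operators are piecewise affine [18, Prop. 12.30], and so is $\mathsf T$. Robinson's theorem on polyhedral multifunctions [19] then gives

$$\operatorname{dist}(\zeta,Z)\le C\|\zeta-\mathsf T\zeta\|$$

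whenever $\|\zeta-\mathsf T\zeta\|$ is small enough. Let $h=\lceil2M\rceil$ and

$$u_i=\frac c2\sum_{(i-1)h<j\le ih}\|\zeta^j-\zeta^{j-1}\|^2,\qquad U_i=u_i+\inf_{\zeta^\star\in Z}\Phi_{ih}(\zeta^\star).$$

Lemma 3, applied on a countable dense subset of $Z$, gives $\mathbb E[U_i+u_i\mid\mathcal F_{(i-1)h}]\le U_{i-1}$ for $i\geq2$. Hence, for any fixed $r>0$,

$$U_i\prod_{j=1}^i\big(1+r^{-1}\mathbf 1\{U_j\le ru_j\}\big)$$

is a nonnegative supermartingale, and is almost surely bounded.

The event $A_i=\{T_{(i-1)h}\le ih\}$ has probability at least $1/2$ given $\mathcal F_{(i-1)h}$. By the martingale law of large numbers, the indices at which it occurs have lower density at least $1/2$. By (10) and the error bound, there is a deterministic $r$ such that $U_i\le ru_i$ at all large such indices. Therefore $u_i\le U_i=O((1+1/r)^{-i/3})$. The increments of $\zeta^k$ thus decay geometrically, and summing them finishes the proof. ∎

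## V. DAPD with Markovian activations, delays and losses

**Assumption 5.**

i) $(\mathcal V^k)_{k\ge1}$ is a homogeneous irreducible Markov chain, with any initial law, on a family of subsets covering $V$. Any two sets of the family that intersect have the same row in the transition matrix.

ii) The arrays $D^j=(D^j_{nm})_{(n,m)}$, $j\ge1$, are i.i.d. and independent of the chain. Their entries lie in $\{0,1,\dots,\infty\}$, and $\mathbb P[D_{nm}^1<\infty]>0$ for every link. Each agent keeps the most recently emitted message among those it has received:

$$\sigma_{nm}^k=\max\{j\ge1:\ n\in\mathcal V^j,\ j+D_{nm}^j<k\},\qquad\max\emptyset=0 .$$

An infinite delay is a loss. Delays on different links may be correlated.

The row condition holds for i.i.d. sets, since all rows are then equal. It is vacuous when the sets are disjoint. In particular it holds for **every irreducible Markov chain on the agents**, such as a token performing a random walk on $G$.

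**Lemma 4.** *Assumption 5 implies Assumption 4, with $p_n$ the stationary probability that $n$ is active. Moreover, $\mathbb P[T_k>k+l\mid\mathcal F_k]\le C\varrho^{\,l}$ for some $\varrho<1$ and all $k,l\geq0$.*

*Proof:* Let $\mathcal F_k$ be generated by $\mathcal V^1,\dots,\mathcal V^k$ and $D^1,\dots,D^{k-1}$.

*Tail bound.* Choose $D_0<\infty$ with $\mathbb P[D^1_{nm}\le D_0]>0$ on all links. Consider the following scenario after time $k$. For each link $(n,m)$ in turn, at distinct times, $n$ is activated and its message to $m$ has delay at most $D_0$. Then $D_0$ steps elapse, and then every agent is activated.

The chain is finite and irreducible, so there are $h$ and $\delta>0$ such that this happens within $h$ steps with conditional probability at least $\delta$. Thus $\mathbb P[T_k\le k+h\mid\mathcal F_k]\ge\delta$. As $T_k$ is nondecreasing in $k$, iterating gives the tail bound and Assumption 4-ii).

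*Number of reads.* The row condition yields the following regeneration property.

**(R)** On $\{n\in\mathcal V^j\}$, the conditional law given $\mathcal F_j$ of the future $(\mathcal V^{j+i},D^{j+i-1})_{i\ge1}$ depends only on $n$.

Suppose $n\in\mathcal V^j$. Its message is read by $m$ at time $j+l$ exactly when $m\in\mathcal V^{j+l}$, $D^j_{nm}<l$, and no later message from $n$ has arrived. This event is determined by the future in (R). Its conditional probability is therefore a constant $\alpha_l$, independent of $j$ and of the initial law. Hence $\mathbb E[R_{nm}^j\mid\mathcal F_j]=\mathbf 1\{n\in\mathcal V^j\}\sum_{l\ge1}\alpha_l$.

To evaluate the sum, start the chain from its stationary law. Decomposing over the value of the stamp,

$$\mathbb P[m\in\mathcal V^k,\ \sigma_{nm}^k\ge1]=p_n\sum_{l=1}^{k-1}\alpha_l .$$

The left side tends to $p_m$, because $\mathbb P[\sigma_{nm}^k=0]\le\mathbb P[T_0>k]\to0$. So $\sum_l\alpha_l=p_m/p_n$. ∎

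We can now state the main result. For i.i.d. sets and zero delays, part i) reduces to [2, Th. 5] and contains [1, Th. 3].

**Theorem 2.** *Let Assumptions 1–3 and 5 hold, and let $\tau^{-1}-\rho^{-1}>L/(2d_{\min})$. For any initial value:*

*i) Almost surely, all the sequences $(x_n^k)_k$ converge to a common minimizer of (1).*

*ii) If all $f_n,g_n$ are piecewise linear-quadratic, as in the lasso, the convergence is almost surely linear.*

*iii) If $x_n^0\in\operatorname{dom}g_n$ for all $n$, the averages $\bar x_n^K=\frac1K\sum_{k=1}^Kx_n^k$ satisfy*

$$\mathbb E\Big|\sum_nF_n(\bar x_n^K)-F^\star\Big|\le\frac CK,\qquad\mathbb E\|\bar x_n^K-\bar x_m^K\|^2\le\frac C{K^2}\quad\text{for all }n,m.$$

*Proof:* Parts i) and ii) follow from Lemma 4, Theorem 1 and Lemma 1. We prove iii).

*Disagreement.* Fix neighbors $n,m$. Put $\delta_{nm}^j=w_{nm}^j-w_{nm}^{j-1}$ for $j\ge1$, and

$$e_{nm}^k=2x_n^k-w_{nm}^k-w_{mn}^k,\qquad\delta^0_{nm}=e^0_{nm},\qquad\sigma^0_{mn}=0.$$

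Since $2(x_n^k-x_m^k)=e_{nm}^k-e_{mn}^k$ and $G$ is connected, it suffices to bound $\sum_{k=1}^Ke_{nm}^k$ in $L^2$ uniformly in $K$.

Let $a\le k$ be the last activation time of $n$, with $a=0$ if there is none. Equation (3b) gives

$$e_{nm}^k=\delta_{nm}^a-\sum_{\sigma_{mn}^a<j\le k}\delta_{mn}^j .$$

Let $A_{j,l}$ be the event that $n$ is inactive during $(j,j+l]$. Let $A'_{j,l}$ be the event that, during this interval, $n$ reads no message from $m$ with stamp at least $j$. Up to a term of norm at most $T_0\|e^0_{nm}\|$, which lies in $L^2$, the sum $\sum_{k=1}^Ke_{nm}^k$ equals

$$\sum_{l=0}^{K-1}\ \sum_{j=1}^{K-l}\big(\delta_{nm}^j\mathbf 1_{A_{j,l}}-\delta_{mn}^j\mathbf 1_{A'_{j,l}}\big).$$

The increment $\delta_{nm}^j$ vanishes unless $n\in\mathcal V^j$. In that case (R) shows that $\mathbb P[A_{j,l}\mid\mathcal F_j]$ is a constant $\pi_l$. Since $A_{j,l}\subset\{T_j>j+l\}$, we have $\pi_l\le C\varrho^{\,l}$.

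The variables $\delta_{nm}^j(\mathbf 1_{A_{j,l}}-\pi_l)$ vanish for $l=0$. For $l\ge1$ they are $\mathcal F_{j+l}$-measurable and centered given $\mathcal F_j$, hence orthogonal within each residue class of $j$ modulo $l$. Therefore

$$\Big\|\sum_{j=1}^{K-l}\delta_{nm}^j\mathbf 1_{A_{j,l}}\Big\|_{L^2}\le\pi_l\|w_{nm}^{K-l}-w_{nm}^0\|_{L^2}+\Big(l\,\pi_l\sum_{j\ge1}\mathbb E\|\delta_{nm}^j\|^2\Big)^{1/2}.$$

By (8) and (9), this is summable in $l$, uniformly in $K$. The terms involving $A'_{j,l}$ are bounded in the same way, using (R) for agent $m$.

*Objective.* Fix $\zeta^\star\in Z$. An estimate set at time $j\ge0$ is kept for at most $T_j-j$ steps, so

$$\sum_{k\ge1}\mathbb EB_n(x_n^k)\le M\Big(B_n(x_n^0)+\sum_{j\ge1}\mathbb E\,\mathcal D_j\Big)<\infty .$$

By convexity, $\mathbb EB_n(\bar x_n^K)\le C/K$. Finally, $\sum_ns_n^\star=0$ gives

$$\sum_nF_n(\bar x_n^K)-F^\star=\sum_nB_n(\bar x_n^K)+\sum_n\langle s_n^\star,\bar x_n^K-\bar x_1^K\rangle,$$

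and both sums are $O(1/K)$ in $L^1$. ∎

**Remark.** No mixing time enters (8). Without delays, consider the simple random walk on $G$, for which $p_n=d_n/(2|E|)$. The initial weight $\Gamma_{nm}^{0,0}$ is at most the commute time between $n$ and $m$. By Foster's theorem, these weights sum to at most $4|E|(N-1)$; see [17, Ch. 2–3] for both facts. For i.i.d. sampling with the same frequencies they sum to $2|E|N$. The walk thus costs less than a factor two in total weight, on every graph.

## VI. Counterexamples

Take a star with hub $0$ and leaves $1,\dots,d$, without delays. If the hub passes a token to a uniformly drawn leaf, which returns it, Theorem 2 applies. It also applies if the hub wakes together with a uniformly drawn leaf. Now visit the leaves in turn instead, repeating one of the patterns

$$\text{(a)}\quad\{0\},\{1\},\{0\},\{2\},\dots,\{0\},\{d\};\qquad\qquad\text{(b)}\quad\{0,1\},\{0,2\},\dots,\{0,d\}.$$

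Schedule (a) is a Markov chain of order two on the agents. Schedule (b) is an irreducible Markov chain on pairs that violates only the row condition.

**Theorem 3.** *Let $0<\tau<\rho$. For each of (a) and (b), there are $d\in\{3,4\}$ and a problem on $\mathbb R^3$ with the following properties. It satisfies Assumptions 1–3 with $f_n\equiv0$, it has a unique minimizer, and $(x_0^k)_k$ is unbounded for every initial value outside a proper linear subspace.*

*Proof:* Notation is local to this proof. Let $t=\tau/\rho$, $\bar t=1-t$, $\vartheta=2\pi/d$ and $\omega=\exp(\mathrm i\vartheta)$. Let $\Theta$ be the rotation by $\vartheta$ about the third axis, and $\nu=(\sin\alpha,0,\cos\alpha)$ with $\alpha>0$ small.

Take $g_0=0$, and let $g_j$ be the indicator function of the plane $(\Theta^j\nu)^\perp$. The projector onto that plane is $P_j=\Theta^jP\Theta^{-j}$, where $P=I-\nu\nu^{\top}$. The only feasible point is $0$. The algorithm is linear, so it suffices to find one complex trajectory with unbounded hub estimate.

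*Step 1 (recursions).* Round $k$ consists of the updates of the hub and of leaf $k \bmod d$. Let $y_k$ and $\eta_k$ be their new estimates, and let $\gamma_k$ and $\beta_k$ be the messages that the leaf reads and writes. Set $e=1$ in case (a) and $e=2$ in case (b). Then (3) gives

$$\begin{aligned}
y_k&=\bar ty_{k-1}+\tfrac td(\beta_{k-1}+\dots+\beta_{k-d}),\\
\gamma_k&=2^{-d}\gamma_{k-d}+\sum_{i=0}^{d-1}2^{-i}y_{k+1-e-i}-(1-2^{1-d})\beta_{k-d}-2^{-d}\beta_{k-ed},\\
\eta_k&=P_k(\bar t\eta_{k-d}+t\gamma_k),\qquad\beta_k=\eta_k+\tfrac12(\beta_{k-d}-\gamma_k).
\end{aligned}$$

The second line is (3b) at the hub, iterated $d$ times. Conversely, any solution defines a trajectory of DAPD, with the intermediate hub messages given by (3b).

*Step 2 (exponential solutions).* Put $Q=q\Theta^{-1}$ and $r=q^d$, with $|q|$ close to $1$. We seek $y_k=Q^{-k}y$, and likewise for the other sequences. The first two lines give

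$$y=\tfrac td(I-\bar tQ)^{-1}(Q+\dots+Q^d)\beta,\qquad\gamma=H(Q)\beta,$$

where

$$H(q)=\frac{t\,q^e(1+q+\dots+q^{d-1})}{d(1-\bar tq)(1-q/2)}-h(q^d),\qquad h(r)=\frac{(2^d-2)r+r^e}{2^d-r}.$$

With $\theta=t/(1-\bar tr)$, the third line holds if $\eta=\theta P\gamma$ and $(2-r)\beta=2\eta-\gamma$. Define the rational functions of $q$

$$a=(2\theta-1)H-(2-r),\qquad b=H+2-r,\qquad\psi=b/a .$$

The last equation becomes $a(Q)\beta=\nu\nu^\top(a+b)(Q)\beta$. If $a(Q)$ is invertible, $\beta=a(Q)^{-1}\nu$ solves it as soon as $\nu^\top\psi(Q)\nu=0$. Diagonalizing $\Theta$ and writing $q=\omega z$, this condition reads

$$\psi(\omega z)+\epsilon^2\big(\psi(z)+\psi(\omega^2z)\big)=0,\qquad\epsilon=\tan\alpha/\sqrt2. \tag{11}$$

*Step 3 (an unstable root).* We have $(a,b)=(0,2)$ at $q=1$, and $(a,b)=(-2,0)$ at $q=\omega$ and $q=\omega^2$. Differentiation gives

$$a'(1)=\frac{2(d+1)\bar t}{t}+2e+d+1-\frac{de}{2^d-1}>0,$$

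$$b_1:=\frac{\mathrm d}{\mathrm dz}b(\omega z)\Big|_{z=1}=-\frac tW-d\big(1+h'(1)\big),$$

where $W=\omega^{-e}(1-\omega)(1-\bar t\omega)(1-\omega/2)$. Expanding $W$,

$$\frac{2\operatorname{Im}W}{\sin\vartheta}=\begin{cases}(3-2\cos\vartheta)\bar t-1,&e=1,\\ 3+\bar t-4\cos\vartheta,&e=2.\end{cases}$$

Take $d=3$, except when $e=1$ and $\bar t=1/4$, in which case take $d=4$. Then $b_1\notin\mathbb R$.

Near $z=1$, equation (11) has the form $\epsilon^2=\mu^2(z-1)^2(1+O(z-1))$, with a holomorphic right side and $\mu^2=a'(1)b_1/4$. Since $\mu^2$ is not real, we can choose $\operatorname{Re}\mu<0$. Taking a holomorphic square root and inverting it yields the root

$$z=1+\epsilon/\mu+O(\epsilon^2).$$

For small $\epsilon>0$ we have $|q|=|z|<1$, the matrix $a(Q)$ is invertible, and $y\ne0$. Hence $\|y_{kd}\|=|q|^{-kd}\|y\|$ grows exponentially. ∎

## VII. Conclusion

With its original updates and stepsizes, DAPD converges whenever each message from $n$ to $m$ is read at most $p_m/p_n$ times in conditional mean and information is refreshed in bounded mean time. This covers every irreducible Markov chain on the agents, with i.i.d. delays and losses of arbitrary law. For chains of order two and for general chains on sets, no admissible stepsizes guarantee convergence. We do not claim that Assumption 4 is necessary on each fixed graph.
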